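\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Age of Information in Two-User NOMA and OMA: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formulas of Maatouk, Assaad and Ephremides for the average Age of Information (AoI) under Non-Orthogonal and Orthogonal Multiple Access (NOMA and OMA). The setting is theirs: two users, Poisson arrivals, exponential transmission times and one preemptive buffer per user. Their formulas are linear systems obtained from the theory of Stochastic Hybrid Systems (SHS). We show that each unknown is the mean time that the network spends in one state before an arrival or a delivery. The equations, and the existence and uniqueness of their solution, then follow from a textbook identity for finite Markov chains. The proof holds for all positive rates and gives the time-average age almost surely. It also corrects two misprinted entries of the NOMA matrix.
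\end{abstract}

\section{Introduction}
The Age of Information (AoI) measures how old a monitor's knowledge of a remote source is. Its average was computed for the basic queues in \cite{KYG}, and for queues that discard packets in \cite{CCE}. Several general methods have been developed since. The Stochastic Hybrid Systems (\textbf{SHS}) method of Yates and Kaul \cite{YK,Y} derives differential equations for the moments of the age from Dynkin's formula, and proves that they are stable provided that they have a nonnegative fixed point. Rizk and Le Boudec \cite{RL} combine Palm calculus with time reversal. The Absorbing Markov Chain (\textbf{AMC}) method of Akar and Gamgam \cite{AG}, presented in detail in \cite{AU}, follows a tagged packet, conditions on its successful delivery, and recovers the stationary age by Palm inversion.

Maatouk, Assaad and Ephremides \cite{MAE} used SHS to compare two ways for two users to share a channel. Under Non-Orthogonal Multiple Access (\textbf{NOMA}) the users may transmit together at reduced rates, whereas under Orthogonal Multiple Access (\textbf{OMA}) they transmit one at a time. The main result, \cite[Theorem~2]{MAE}, expresses the average age under NOMA through a $6\times6$ linear system. Its companion, \cite[Theorem~3]{MAE}, does the same for OMA with an $8\times8$ system. For equal service rates, the OMA model was later solved explicitly in \cite{MLC}, again by SHS.

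We prove both theorems without any of the methods above. The starting point is that the age at time $t$ is at least $t$ exactly when no packet generated after time $0$ has been delivered yet. This observation is not ours. Champati, Al-Zubaidy and Gross use it to study age violation probabilities \cite[Lemma~2]{CAG}, and the stationary age of G/G/1/C queues is represented by a forward interval in \cite{GG1C}. In a similar spirit, Maranzatto and Michelen \cite{MM} replace SHS by first-passage times in gossip networks. What we add is to carry the state of the network through this observation, both for the age at the monitor and for the age of the buffered packet. Every unknown of \cite{MAE} then becomes a mean occupation time, and every equation says that a state is left as often as it is entered.

Compared with the SHS proof, this removes the reset maps, the moment differential equations and their stability analysis. The existence of a nonnegative solution, which is a hypothesis of the SHS theorem \cite[Theorem~4]{YK}, becomes a conclusion. Like the AMC method, we use an absorbing chain. Ours starts at a fixed time instead of at a tagged packet, so it needs no conditioning on success, no normalization by a cycle length and no Palm inversion. The only outside tools are basic facts on finite Markov chains and Birkhoff's ergodic theorem.

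Section II recalls the model. Section III contains the whole proof, first the general argument and then the NOMA and OMA cases. Section IV checks the formulas on examples and recovers the comparison made in \cite{MAE}, and Section V concludes.

\section{System Model}
Packets reach users $1$ and $2$ according to independent Poisson processes of rates $\lambda_1$ and $\lambda_2$, and are stamped with their arrival times. A user holds at most one packet, and a new arrival replaces the packet it holds, even during transmission. Transmission times are exponential, and user $k$ delivers at rate $\mu_k$ when it transmits alone. The two schemes differ when both users hold a packet:
\begin{itemize}
\item Under NOMA both transmit, and user $k$ delivers at rate $\mu'_k$.
\item Under OMA the user that has the channel keeps it until it delivers a packet, while the other one waits.
\end{itemize}
All rates are arbitrary positive numbers. The inequalities between $\mu_k$ and $\mu'_k$ imposed in \cite{MAE} will not be needed.

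Let $U_k(t)$ be the time stamp of the last packet delivered by user $k$ up to time $t$. The age of user $k$ and its average are
\begin{equation}
\Delta_k(t)=t-U_k(t),\qquad
\overline{\Delta}_k=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_k(t)\,dt .
\end{equation}
The total average age is $\overline{\Delta}=\overline{\Delta}_1+\overline{\Delta}_2$. It is enough to treat user $1$, since exchanging the indices gives user $2$.

Let $q(t)\in\mathbb{Q}$ record which users hold a packet and which are transmitting. Under either scheme this is a finite irreducible Markov chain, whose states are listed in Section III. Its stationary distribution $\boldsymbol{\pi}$ is the unique solution of $\sum_q\pi_q=1$ and the global balance equations, any one of which may be dropped. This is the system written $\boldsymbol{A}_1\overline{\boldsymbol{\pi}}=\boldsymbol{c}_1$ in \cite{MAE}. We write $\mathbb{B}\subset\mathbb{Q}$ for the set of states in which user $1$ holds a packet. We put $x_0(t)=\Delta_1(t)$, and let $x_1(t)$ be the age of the packet held by user $1$, or $0$ if there is none.

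\section{Theoretical Analysis}
\subsection{Ages as Occupation Times}
Unless stated otherwise, the network is stationary and runs for all $t\in\mathbb{R}$. To construct it, attach to $q(t)$ a bit that flips at each arrival of user $1$. The pair is again a finite irreducible chain, and its path determines all arrivals and deliveries of user $1$, hence $x_0$ and $x_1$. We take its stationary version, which is ergodic. The unknowns of \cite{MAE} are
\begin{equation}
v_{qj}=\E\big[x_j(0)\,\ind\{q(0)=q\}\big],\qquad q\in\mathbb{Q},\quad j\in\{0,1\}.
\end{equation}

Let $S$ be the first arrival time of user $1$ after time $0$, and let $T$ be its first delivery time after $S$. Define
\begin{equation}
u_q=\E\int_0^S\ind\{q(t)=q\}\,dt,\qquad
w_q=\E\int_S^T\ind\{q(t)=q\}\,dt .
\end{equation}
User $1$ holds a packet throughout $[S,T)$, so $w_q=0$ for $q\notin\mathbb{B}$.

To compute these times, follow $q(t)$ from time $0$, mark its state with a star from time $S$ on, and stop at time $T$. This \emph{stopped chain} has states $q\in\mathbb{Q}$ and $q^*$ for $q\in\mathbb{B}$. It starts in $q$ with probability $\pi_q$, and it spends mean times $u_q$ in $q$ and $w_q$ in $q^*$. It can reach its stop from every state. For any finite chain with this property, the mean occupation times $m_i$ are finite and form the \emph{unique} solution of
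\begin{equation}
(\text{total rate out of }i)\,m_i=\Prob(\text{start in }i)+\sum_{j\neq i}(\text{rate from }j\text{ to }i)\,m_j ,
\label{flow}
\end{equation}
where the rate out of $i$ includes the stopping rate. This is classical \cite{N}. Indeed, let $\boldsymbol{\beta}$ be the initial row vector and $\boldsymbol{G}$ the generator restricted to the states before the stop. Then $e^{\boldsymbol{G}t}$ decays exponentially, so $\boldsymbol{G}$ is invertible and $\boldsymbol{m}=\int_0^\infty\boldsymbol{\beta}e^{\boldsymbol{G}t}dt=-\boldsymbol{\beta}\boldsymbol{G}^{-1}$, while (\ref{flow}) reads $-\boldsymbol{m}\boldsymbol{G}=\boldsymbol{\beta}$. In particular, $\E[T]<\infty$.

\begin{theorem}
\label{occupation}
In the model of Section II, under NOMA or OMA,
\begin{equation}
v_{q0}=u_q+w_q\quad(q\in\mathbb{Q}),\qquad v_{q1}=u_q\quad(q\in\mathbb{B}).
\label{dictionary}
\end{equation}
Moreover, from any initial state and any finite initial ages, $\overline{\Delta}_1=\sum_q v_{q0}=\E[T]$ almost surely.
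\end{theorem}
\begin{IEEEproof}
The packets that user $1$ delivers before $S$ have stamps at most $0$. Because arrivals replace older packets, those it delivers after $S$ have positive stamps. Hence, for $t>0$,
\begin{equation}
x_0(t)\geq t\iff U_1(t)\le 0\iff t<T .
\label{key}
\end{equation}
By stationarity,
\begin{equation}
\Prob\big(x_0(0)\geq t,\ q(0)=q\big)=\Prob\big(x_0(t)\geq t,\ q(t)=q\big)=\Prob\big(t<T,\ q(t)=q\big).
\label{tail}
\end{equation}
Integrating over $t>0$ gives $v_{q0}=u_q+w_q$. When $q(t)\in\mathbb{B}$, user $1$ holds its latest arrival, so $x_1(t)\geq t$ if and only if $t<S$. The same integration gives $v_{q1}=u_q$.

The process $x_0$ is stationary and ergodic, with finite mean $\sum_qv_{q0}=\E[T]$. By Birkhoff's theorem \cite{K}, the time average of such a process converges almost surely to its mean. This remains true given $q(0)=q$, since $\pi_q>0$. Finally, the initial ages affect $x_0$ only on the bounded interval $[0,T)$.
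\end{IEEEproof}

\begin{remark}
In \cite{MAE} the unknowns are introduced as the limits of $\E[x_j(t)\ind\{q(t)=q\}]$. Although the proof does not need it, these limits exist and equal $v_{qj}$. Start from any state with ages at most $a$, and let $\Prob_i$ denote the law of the network started in state $i$. For $0<s\leq t$, (\ref{key}) and the Markov property at time $t-s$ give
\[
\Prob\big(x_0(t)\geq s,\ q(t)=q\big)=\sum_i\Prob\big(q(t-s)=i\big)\,\Prob_i\big(s<T,\ q(s)=q\big).
\]
The right side is bounded by the integrable function $\sum_i\Prob_i(s<T)$, and $\Prob(q(t-s)=i)\to\pi_i$ as $t\to\infty$. So the integral of the left side over $0<s\leq t$ tends to $u_q+w_q$. Its integral over $s>t$ is at most $a\,\Prob(T>t)$, which tends to $0$. For $x_1$ and $q\in\mathbb{B}$, replace $T$ by $S$.
\end{remark}

\subsection{NOMA Scenario}
We number the states as in \cite{MAE}: in state $0$ no user holds a packet, in state $1$ only user $1$ does, in state $2$ both do, and in state $3$ only user $2$ does. Thus $\mathbb{B}=\{1,2\}$, and the transitions are
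\[
0\xrightarrow{\lambda_1}1,\quad 3\xrightarrow{\lambda_1}2,\quad
0\xrightarrow{\lambda_2}3,\quad 1\xrightarrow{\lambda_2}2,\quad
1\xrightarrow{\mu_1}0,\quad 2\xrightarrow{\mu'_1}3,\quad
3\xrightarrow{\mu_2}0,\quad 2\xrightarrow{\mu'_2}1 .
\]
The following is \cite[Theorem~2]{MAE}, with the two corrections described in Remark~\ref{misprint}.

\begin{theorem}
\label{noma}
Under NOMA, $\overline{\Delta}_1=v_{00}+v_{10}+v_{20}+v_{30}$ almost surely, where $\boldsymbol{v}=[v_{00},v_{10},v_{11},v_{20},v_{21},v_{30}]^{\mathsf T}$ is the unique solution of
\begin{equation}
\begin{bmatrix}
\lambda_1+\lambda_2&0&-\mu_1&0&0&-\mu_2\\
-\lambda_1&\lambda_2+\mu_1&0&-\mu'_2&0&0\\
0&0&\lambda_1+\lambda_2+\mu_1&0&-\mu'_2&0\\
0&-\lambda_2&0&\mu'_1+\mu'_2&0&-\lambda_1\\
0&0&-\lambda_2&0&\lambda_1+\mu'_1+\mu'_2&0\\
-\lambda_2&0&0&0&-\mu'_1&\lambda_1+\mu_2
\end{bmatrix}\boldsymbol{v}=
\begin{bmatrix}\pi_0\\ \pi_1\\ \pi_1\\ \pi_2\\ \pi_2\\ \pi_3\end{bmatrix}.
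\label{nomasystem}
\end{equation}
\end{theorem}
\begin{IEEEproof}
In the stopped chain, the first arrival of user $1$ leads from $0$ or $1$ to $1^*$, and from $2$ or $3$ to $2^*$. Later arrivals of user $1$ change nothing, and its next delivery stops the chain. Equations (\ref{flow}) are therefore
\begin{subequations}
\begin{align}
(\lambda_1+\lambda_2)u_0&=\pi_0+\mu_1u_1+\mu_2u_3,\label{n0}\\
(\lambda_1+\lambda_2+\mu_1)u_1&=\pi_1+\mu'_2u_2,\label{n1}\\
(\lambda_1+\mu'_1+\mu'_2)u_2&=\pi_2+\lambda_2u_1,\label{n2}\\
(\lambda_1+\mu_2)u_3&=\pi_3+\lambda_2u_0+\mu'_1u_2,\label{n3}\\
(\lambda_2+\mu_1)w_1&=\lambda_1(u_0+u_1)+\mu'_2w_2,\label{n1s}\\
(\mu'_1+\mu'_2)w_2&=\lambda_1(u_2+u_3)+\lambda_2w_1.\label{n2s}
\end{align}
\end{subequations}
By Theorem~\ref{occupation}, $\boldsymbol{v}=[u_0,\,u_1+w_1,\,u_1,\,u_2+w_2,\,u_2,\,u_3]^{\mathsf T}$ and $\overline{\Delta}_1=\sum_qv_{q0}$. Equations (\ref{n0})--(\ref{n3}) are rows $1,3,5,6$ of (\ref{nomasystem}). Adding (\ref{n1}) to (\ref{n1s}) gives row $2$, and adding (\ref{n2}) to (\ref{n2s}) gives row $4$. These row operations and the change of variables are invertible, so uniqueness carries over from (\ref{flow}).
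\end{IEEEproof}

\begin{remark}
\label{misprint}
The arXiv version of \cite{MAE} prints $\lambda_1+\lambda_1$ in position $(1,1)$ and $\mu'_1+\mu'_2$ in position $(5,5)$. Both are misprints, since the transition table of that paper leads to the entries in (\ref{nomasystem}). Section IV gives an example in which the printed matrix yields a wrong age.
\end{remark}

\subsection{Conventional OMA}
Again following \cite{MAE}, in state $0$ no user holds a packet, and in state $k\in\{1,2\}$ only user $k$ does. In state $3$ user $2$ transmits while user $1$ waits, and in state $4$ the roles are reversed. Thus $\mathbb{B}=\{1,3,4\}$, and the transitions are
\[
0\xrightarrow{\lambda_1}1,\quad 2\xrightarrow{\lambda_1}3,\quad
0\xrightarrow{\lambda_2}2,\quad 1\xrightarrow{\lambda_2}4,\quad
1\xrightarrow{\mu_1}0,\quad 4\xrightarrow{\mu_1}2,\quad
2\xrightarrow{\mu_2}0,\quad 3\xrightarrow{\mu_2}1 .
\]
The following is \cite[Theorem~3]{MAE}.

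\begin{theorem}
\label{oma}
Under OMA, $\overline{\Delta}_1=v_{00}+v_{10}+v_{20}+v_{30}+v_{40}$ almost surely, where $\boldsymbol{v}=[v_{00},v_{10},v_{11},v_{20},v_{30},v_{31},v_{40},v_{41}]^{\mathsf T}$ is the unique solution of
\begin{equation}
\begin{bmatrix}
\lambda_1+\lambda_2&0&-\mu_1&-\mu_2&0&0&0&0\\
-\lambda_1&\lambda_2+\mu_1&0&0&-\mu_2&0&0&0\\
0&0&\lambda_1+\lambda_2+\mu_1&0&0&-\mu_2&0&0\\
-\lambda_2&0&0&\lambda_1+\mu_2&0&0&0&-\mu_1\\
0&0&0&-\lambda_1&\mu_2&0&0&0\\
0&0&0&0&0&\lambda_1+\mu_2&0&0\\
0&-\lambda_2&0&0&0&0&\mu_1&0\\
0&0&-\lambda_2&0&0&0&0&\lambda_1+\mu_1
\end{bmatrix}\boldsymbol{v}=
\begin{bmatrix}\pi_0\\ \pi_1\\ \pi_1\\ \pi_2\\ \pi_3\\ \pi_3\\ \pi_4\\ \pi_4\end{bmatrix}.
\label{omasystem}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first arrival of user $1$ now leads from $0$ or $1$ to $1^*$, from $2$ or $3$ to $3^*$, and from $4$ to $4^*$. Equations (\ref{flow}) are
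\begin{equation}
\begin{aligned}
(\lambda_1+\lambda_2)u_0&=\pi_0+\mu_1u_1+\mu_2u_2,\\
(\lambda_1+\lambda_2+\mu_1)u_1&=\pi_1+\mu_2u_3,
&\qquad(\lambda_2+\mu_1)w_1&=\lambda_1(u_0+u_1)+\mu_2w_3,\\
(\lambda_1+\mu_2)u_2&=\pi_2+\lambda_2u_0+\mu_1u_4,\\
(\lambda_1+\mu_2)u_3&=\pi_3,
&\mu_2w_3&=\lambda_1(u_2+u_3),\\
(\lambda_1+\mu_1)u_4&=\pi_4+\lambda_2u_1,
&\mu_1w_4&=\lambda_1u_4+\lambda_2w_1 .
\end{aligned}
\label{omaflow}
\end{equation}
After the substitution (\ref{dictionary}), the left column gives rows $1,3,4,6,8$ of (\ref{omasystem}). Adding to each equation of the right column its neighbor on the left gives rows $2,5,7$. Uniqueness and the formula for $\overline{\Delta}_1$ follow as in Theorem~\ref{noma}.
\end{IEEEproof}

\section{Numerical Results}
All the values in this section are exact. In the first scenario, every rate equals $1$. Under NOMA the users then do not interact, so user $1$ sees a preemptive M/M/1/1 queue, whose average age is $1/\lambda_1+1/\mu_1=2$ \cite{KYG2}. Here $\pi_q=1/4$, and (\ref{nomasystem}) gives $\boldsymbol{v}=\frac18[3,5,1,5,1,3]^{\mathsf T}$ and $\overline{\Delta}_1=2$, as it should. The matrix printed in \cite{MAE} gives $\frac1{180}[75,121,27,122,36,78]^{\mathsf T}$ and an age of $11/5$. By continuity, the discrepancy persists when each $\mu'_k$ is slightly below $\mu_k$, as \cite{MAE} requires. Under OMA we have $\pi_q=1/5$, and (\ref{omaflow}) gives $(u_0,\dots,u_4)=\frac1{60}(19,6,20,6,9)$ and $\overline{\Delta}_1=73/30$. This agrees with \cite[Theorem~2]{MLC}.

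In the second scenario, $\lambda_1,\lambda_2\to\infty$ with the service rates fixed. Under either scheme $\sum_qu_q=\E[S]=1/\lambda_1$. Put $p=\lambda_1(u_2+u_3)\in[0,1]$, which is the probability, under the scheme considered, that user $2$ is transmitting at time $S$. Solving (\ref{n1s})--(\ref{n2s}) and the right column of (\ref{omaflow}) for $\sum_qw_q$ gives, for all positive rates,
\begin{equation}
\overline{\Delta}_1^{\,\mathrm{NOMA}}=\frac1{\lambda_1}+\frac{\lambda_2+\mu'_2+(1-p)\mu'_1+p\mu_1}{\lambda_2\mu'_1+\mu_1(\mu'_1+\mu'_2)},
\qquad
\overline{\Delta}_1^{\,\mathrm{OMA}}=\frac1{\lambda_1}+\frac1{\mu_1}+\frac{p}{\mu_2}.
\end{equation}
The first expression tends to $1/\mu'_1$, uniformly in $p$. For the second, the balance equations
\[
\lambda_1\pi_2=\mu_2\pi_3,\qquad \lambda_2\pi_1=\mu_1\pi_4,\qquad (\lambda_1+\lambda_2)\pi_0=\mu_1\pi_1+\mu_2\pi_2
\]
show that $\pi_1$, $\pi_2$ and $(\lambda_1+\lambda_2)\pi_0$ tend to $0$. Balance at state $2$ then gives $\mu_2\pi_3-\mu_1\pi_4\to0$, so $\pi_3$ and $1-\pi_4$ both tend to $\mu_1/(\mu_1+\mu_2)$. So does $p$, because (\ref{omaflow}) gives
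\[
\frac{\lambda_1\pi_3}{\lambda_1+\mu_2}=\lambda_1u_3\leq p\leq1-\lambda_1u_4\leq1-\frac{\lambda_1\pi_4}{\lambda_1+\mu_1}.
\]
Adding the ages of the two users, we recover the limits stated in \cite{MAE}:
\begin{equation}
\overline{\Delta}^{\,\mathrm{NOMA}}\to\frac1{\mu'_1}+\frac1{\mu'_2},\qquad
\overline{\Delta}^{\,\mathrm{OMA}}\to\frac1{\mu_1}+\frac1{\mu_2}+\frac1{\mu_1+\mu_2}\left(\frac{\mu_1}{\mu_2}+\frac{\mu_2}{\mu_1}\right).
\end{equation}
The example of \cite{MAE} takes $\mu_1=1$, $\mu_2=2$ and $\mu'_k=\alpha\mu_k/2$, where $\alpha\in[1,2]$ models the gain of NOMA in spectral efficiency. The two limits are then $3/\alpha$ and $7/3$, so OMA has the smaller limiting age exactly when $\alpha<9/7$.

\section{Conclusion}
In this paper, we have reproved the average age formulas of \cite{MAE} for two users with Poisson arrivals, exponential transmission times and preemptive buffers, and corrected two misprints in the NOMA formula. A shift in time, equation (\ref{tail}), turns each unknown into a mean occupation time. Up to adding pairs of equations, the two linear systems are then the occupation time equations of a finite stopped chain, which is also why each has a unique solution and why that solution is nonnegative.

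\begin{thebibliography}{99}
\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.
\bibitem{CCE} M.~Costa, M.~Codreanu, and A.~Ephremides, ``Age of information with packet management,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~1583--1587.
\bibitem{YK} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' arXiv:1608.08622, 2016.
\bibitem{Y} R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' arXiv:1806.03487, 2018.
\bibitem{RL} A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the distribution of the age of information,'' arXiv:2204.04643, 2022.
\bibitem{AG} N.~Akar and E.~O. Gamgam, ``Distribution of age of information in status update systems with heterogeneous information sources: An absorbing Markov chain-based approach,'' \emph{IEEE Communications Letters}, vol.~27, no.~8, pp.~2024--2028, 2023.
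\bibitem{AU} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{MAE} A.~Maatouk, M.~Assaad, and A.~Ephremides, ``Minimizing the age of information: NOMA or OMA?'' arXiv:1901.03020, 2019.
\bibitem{MLC} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Average AoI in multi-source systems with source-aware packet management,'' arXiv:2001.03959, 2020.
\bibitem{CAG} J.~P. Champati, H.~Al-Zubaidy, and J.~Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals,'' arXiv:1910.09949, 2019.
\bibitem{GG1C} ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026, Appendix~A.
\bibitem{MM} T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{N} M.~F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach}. Johns Hopkins University Press, 1981.
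\bibitem{K} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. Springer, 2002.
\bibitem{KYG2} S.~K. Kaul, R.~D. Yates, and M.~Gruteser, ``Status updates through queues,'' in \emph{Proc. CISS}, 2012.
\end{thebibliography}
\end{document}
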